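# An Elementary Proof That LP-Form Bounds for Univariate Sums Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mentzer showed that a small linear program gives the best possible lower bound for a sum of $C^1$ functions on a compact interval, when each term is known only through its endpoint values and inclusions for its range and derivative. A short, self-contained proof is given that needs neither linear programming duality nor piecewise construction of test functions. An optimal solution is obtained by averaging at most two lines, and Bernstein polynomials show that the bound cannot be raised, even for polynomial terms. The second argument extends to boxes once one constraint of the multivariate envelope is corrected.

## 1 Introduction

Branch and bound methods for global optimization repeatedly need a lower bound on a function over a region. We consider a sum

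$$f(x)=\sum_{j=1}^{r} f_j(x),\qquad x\in X=[a,b],\qquad f_j\in C^1(X),$$

where all that is known of each term is its two endpoint values, an interval containing its range, and an interval containing its derivative. The main theorem of Mentzer [5, Theorem 4] states that a certain linear program computes the best lower bound that this information supports.

Bounds built from point values and slope information are well established. They include the sawtooth bounds of Lipschitz optimization [9], the linear boundary value form [7], and the kite inclusion [11]. Edalat, Lieutier and Pattinson [3] study more generally which Lipschitz functions are consistent with given function and derivative information. For Mentzer's theorem itself, the only proof we know is the original one.

That proof has two parts. The program is identified as the dual of a program that minimizes a piecewise linear envelope, and the strong duality theorem equates their values. The optimality of the envelope is a separate lemma [5, Lemma 3]. Its proof is by analogy with a sketched construction that joins up to five line segments and circular arcs into a $C^1$ test function.

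We replace both parts. A change of variable shows that the program asks for the best line in a convex family, and this line can be read off at the lowest point of the envelope. All the test functions come from one formula, which does not depend on where the envelope has its corners.

The tools are classical. Averaging two lines of opposite slope is the graphical method for games in which one player has two strategies. The polynomials and their error estimate go back to Bernstein [1]. Their preservation of slope bounds is well known [2, 4], and they have been combined with Lipschitz extensions before [6]. Our contribution is to use these tools to prove Mentzer's theorem directly, with the details given in full.

### 1.1 Interval Information

Let $h=b-a>0$. In the notation of [5], the data for the $j$th term are

$$p_j=f_j(a),\qquad q_j=f_j(b),\qquad F_j(X)=[m_j,M_j]\supseteq f_j(X),\qquad F_j'(X)=[l_j,u_j]\supseteq f_j'(X).$$

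These intervals are compact except in Section 2.2.

**Definition.** A function $g_j\in C^1(X)$ is *admissible* for the $j$th term if

$$g_j(a)=p_j,\qquad g_j(b)=q_j,\qquad g_j(X)\subseteq[m_j,M_j],\qquad g_j'(X)\subseteq[l_j,u_j].$$

The data cannot distinguish $f_j$ from any other admissible function. The *optimal lower bound* is therefore

$$\lambda=\inf\Big\{\sum_j g_j(x):\ x\in X,\ \text{each } g_j \text{ admissible}\Big\}.$$

### 1.2 The Envelope and the Linear Program

Each term has three associated lines,

$$A_j(x)=p_j+l_j(x-a),\qquad B_j(x)=q_j+u_j(x-b),\qquad C_j(x)=m_j.$$

We write

$$\varphi_j=\max(A_j,B_j,C_j),\qquad \Phi=\sum_j\varphi_j,\qquad \mu=\min_{x\in X}\Phi(x).$$

The function $\Phi$ is the lower envelope of the LP-form, and $\mu$ is the number denoted by $\underline F^\diamond(X)$ in [5]. Mentzer's linear program is

$$(\mathrm D^\Sigma)\qquad \max\ \ z=\sum_j(\alpha_jp_j+\beta_jq_j+\gamma_jm_j)-\delta h$$

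subject to

$$\sum_j\alpha_jl_j+\delta\ge0,\qquad \sum_j\beta_ju_j-\delta\le0,$$

$$\alpha_j+\beta_j+\gamma_j=1,\qquad \alpha_j,\beta_j,\gamma_j\ge0\qquad\forall\,j,\tag{1.1}$$

with $\delta\in\mathbf R$ unrestricted in sign.

## 2 Univariate Sums

### 2.1 The Optimality Theorem

**Theorem 1** (Mentzer). *For $C^1$ terms on $[a,b]$ with the data of Section 1.1, the program $\mathrm D^\Sigma$ attains its maximum $d$, and*

$$d=\mu=\lambda.$$

*Moreover, $\lambda$ is unchanged if only polynomials are admitted.*

**Proof.** *Step 1: $d\le\mu\le\lambda$.* By the mean value theorem and the range inclusion, every admissible $g_j$ lies above $A_j$, $B_j$ and $C_j$ on $X$. Hence $g_j\ge\varphi_j$, which gives $\mu\le\lambda$.

For weights satisfying (1.1), call $L=\sum_j(\alpha_jA_j+\beta_jB_j+\gamma_jC_j)$ a *mixed line*. Substitution gives

$$L(a)-z=h\Big(\delta-\sum_j\beta_ju_j\Big),\qquad L(b)-z=h\Big(\delta+\sum_j\alpha_jl_j\Big).$$

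The two constraints involving $\delta$ thus say exactly that $L\ge z$ at both endpoints, or equivalently on all of $X$. For fixed weights, $z$ takes every real value as $\delta$ varies. So $\mathrm D^\Sigma$ asks for the largest $z$ such that some mixed line is at least $z$ on $X$. Every mixed line lies below $\Phi$, so every feasible $z$ is at most $\mu$.

*Step 2: the value $z=\mu$ is feasible.* Let $x^*$ minimize $\Phi$ on $X$. The function $\Phi$ is the maximum of the finitely many mixed lines with weights in $\{0,1\}$. It therefore coincides with one of them, $L^-$, just to the left of $x^*$ (if $x^*>a$), and with one of them, $L^+$, just to the right (if $x^*<b$). These lines pass through $(x^*,\mu)$. By minimality, $L^-$ has slope $\le0$ and $L^+$ has slope $\ge0$.

If $x^*=a$ take $L=L^+$, and if $x^*=b$ take $L=L^-$. Otherwise take a convex combination $L$ of the two with slope zero, which is again a mixed line. In each case $L\ge\mu$ on $X$, so $d=\mu$.

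*Step 3: $\lambda\le\mu$.* It suffices to find admissible polynomials converging to each $\varphi_j$ on $X$, since their sums at $x^*$ then converge to $\mu$. Fix $j$ and drop it from the notation.

From $\max(A,B,m)=\varphi\le f_j\le M$ we get

$$\varphi(a)=p,\qquad\varphi(b)=q,\qquad m\le\varphi\le M.$$

If $l>0$ then $A\ge p\ge m$ on $X$, and if $u<0$ then $B\ge q\ge m$ on $X$. The line $C$ is thus redundant unless $0\in[l,u]$. Hence $\varphi$ is a maximum of lines with slopes in $[l,u]$, and all its difference quotients lie in $[l,u]$.

Put $t=(x-a)/h$, $c_k=\varphi(a+kh/N)$, and $w_{N,k}(t)=\binom Nk t^k(1-t)^{N-k}$. The Bernstein polynomial of $\varphi$ and its derivative are

$$g_N(x)=\sum_{k=0}^{N}c_k\,w_{N,k}(t),\qquad g_N'(x)=\sum_{k=0}^{N-1}\frac{c_{k+1}-c_k}{h/N}\,w_{N-1,k}(t).$$

Here $g_N(a)=c_0=p$ and $g_N(b)=c_N=q$. The binomial weights are nonnegative and sum to one, so $g_N(x)$ is an average of values of $\varphi$, and $g_N'(x)$ is an average of its difference quotients. Thus $g_N$ is admissible. Finally, with $K=\max(|l|,|u|)$, the Cauchy–Schwarz inequality and the variance of the binomial distribution give

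$$|g_N(x)-\varphi(x)|\le Kh\sum_k\Big|\frac kN-t\Big|\,w_{N,k}(t)\le Kh\sqrt{\frac{t(1-t)}N}\longrightarrow0.\qquad\square$$

Replacing every $f_j$ by $-f_j$ gives the corresponding result for upper bounds. Steps 1 and 3 also show that $\Phi(x)$ is the infimum of the admissible sums at each individual $x$, so Lemma 3 of [5] follows as well. In the excluded case $a=b$, all three numbers in the theorem are trivially $\sum_jp_j$.

**Example**

Consider the test function $2x^2-4x^{3/2}+5\sin 7x$ on $[0,5]$ from [5], with the exact ranges of its three terms and their derivatives as data. On $[1,3]$ the envelopes are

$$\varphi_1=\max(0,\,20x-50),\qquad \varphi_2=-6\sqrt5\,x,\qquad \varphi_3=-5.$$

The convex function $\Phi$ has its minimum at $x^*=5/2$, where

$$L^-=-6\sqrt5\,x-5,\qquad L^+=(20-6\sqrt5)\,x-55.$$

Putting weight $3\sqrt5/10\approx0.671$ on $L^+$ cancels the slope and leaves the constant $-15\sqrt5-5\approx-38.54$. These are the weight and the bound reported in [5].

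### 2.2 Unbounded Inclusions

Extended interval arithmetic can produce infinite endpoints in $F_j(X)$ or $F_j'(X)$. We then omit each line with an infinite coefficient and fix its weight at zero, as in [5, Section 2.3]. Theorem 1 remains true.

Suppose first that every term retains a line. Steps 1 and 2 apply unchanged. For Step 3, replace each endpoint $\pm\infty$ by $\pm R$, with $R$ large enough that the data remain valid for the $f_j$. This only shrinks the admissible classes, so $\lambda\le\Phi_R(x)$ for every $x$, where $\Phi_R$ is the new envelope. At a fixed $x\in(a,b)$, the restored lines tend to $-\infty$ as $R\to\infty$. Hence $\lambda\le\Phi(x)$ on $(a,b)$, and $\lambda\le\mu$ by continuity.

If some term retains no line, the same limit gives $\lambda=-\infty$. This agrees with $\Phi\equiv-\infty$ and with the value $-\infty$ of the now infeasible program.

## 3 Multivariate Envelopes

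This section is not needed for Theorem 1. We examine how far Step 3 carries over to a box $\boldsymbol X=\prod_{i=1}^n[a_i,b_i]$ with $a_i<b_i$.

For a single term $f\in C^1(\boldsymbol X)$, the data are its values on a set $V$ of vertices and compact inclusions $[m,M]\supseteq f(\boldsymbol X)$ and $[l_i,u_i]\supseteq\partial_if(\boldsymbol X)$. A $C^1$ function is admissible if it satisfies the same data. The lower envelope in [5, Section 3] is the maximum of the constant $m$ and the functions

$$A_{\boldsymbol v}(\boldsymbol x)=f(\boldsymbol v)+\sum_{i:\,v_i=a_i}l_i(x_i-a_i)+\sum_{i:\,v_i=b_i}u_i(x_i-b_i),\qquad \boldsymbol v\in V.$$

This envelope is a valid bound but, contrary to the statement there, it is not always optimal. Take $f(\boldsymbol x)=x_1$ on $[0,1]^2$, with all four vertices, the range inclusion $[0,1]$, and the gradient inclusion $[1,1]\times[-2,2]$. Every admissible $g$ satisfies $g(1,\tfrac12)=g(0,\tfrac12)+1\ge1$, while the envelope is $0$ at that point.

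The difficulty is that the constant can be active even when its zero gradient lies outside the gradient inclusion. We therefore replace it by

$$C(\boldsymbol x)=m+\sum_{i:\,l_i>0}l_i(x_i-a_i)+\sum_{i:\,u_i<0}u_i(x_i-b_i),$$

in the spirit of the least consistent functions of [3].

**Lemma 2** *For the data above, $\psi=\max\big(C,\ \max_{\boldsymbol v\in V}A_{\boldsymbol v}\big)$ is the pointwise infimum of the admissible functions on $\boldsymbol X$, and also of the admissible polynomials.*

**Proof.** Let $g$ be admissible. The mean value theorem gives $g\ge A_{\boldsymbol v}$. Given $\boldsymbol x$, form $\boldsymbol y$ by changing $x_i$ to $a_i$ when $l_i>0$ and to $b_i$ when $u_i<0$. The mean value theorem between $\boldsymbol y$ and $\boldsymbol x$, together with $g(\boldsymbol y)\ge m$, gives $g(\boldsymbol x)\ge C(\boldsymbol x)$. Thus $g\ge\psi$.

In particular $m\le\psi\le f\le M$, and $\psi=f$ on $V$. Each affine function defining $\psi$ has its $i$th slope in $[l_i,u_i]$, so the difference quotients of $\psi$ in direction $i$ lie there too.

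Now apply the Bernstein formula of Step 3 to $\psi$ in each coordinate. The resulting polynomial agrees with $\psi$ at the vertices. Its values are averages of values of $\psi$, and its $i$th partial derivative is an average of difference quotients in direction $i$. It is therefore admissible. The estimate of Step 3, summed over the coordinates, bounds its distance from $\psi$ by

$$\frac1{2\sqrt N}\sum_i(b_i-a_i)\max(|l_i|,|u_i|)\longrightarrow0.\qquad\square$$

The terms of a sum can be chosen independently, so $\min_{\boldsymbol X}\sum_j\psi_j$ is the optimal lower bound for a multivariate sum with such data. It is still the value of a linear program.

## 4 Discussion

Theorem 1 holds for every class of $C^1$ functions that contains the polynomials, provided the terms and the admissible functions are drawn from that class. In particular, knowing that the terms are factorable or analytic does not improve the bound.

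Step 2 also describes an optimal solution. At an endpoint minimum the weights are all $0$ or $1$. At an interior minimum, pass from $L^-$ to $L^+$ by changing the selected line of one term at a time. Every selected line agrees with its $\varphi_j$ at $x^*$, so all the intermediate sums pass through $(x^*,\mu)$. Either one of these sums is horizontal, or two consecutive ones have slopes of opposite sign and can be averaged. Some optimal solution therefore splits at most one term, whereas the counting argument in [5] allows two. The same structure is familiar from the linear multiple-choice knapsack problem [8, 10].

## References

[1] Bernstein, S.N. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov* **13** 1-2 (1912).

[2] Brown, B.M., Elliott, D. and Paget, D.F. Lipschitz constants for the Bernstein polynomials of a Lipschitz continuous function. *J. Approx. Theory* **49** 196-199 (1987).

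[3] Edalat, A., Lieutier, A. and Pattinson, D. A computational model for multi-variable differential calculus. *Inform. and Comput.* **224** 23-45 (2013).

[4] Lorentz, G.G. *Bernstein Polynomials.* University of Toronto Press, Toronto (1953).

[5] Mentzer, S.G. LP-form inclusion functions for global optimization. *Computers Math. Applic.* **21** (6/7) 51-65 (1991). Section and statement numbers refer to the author's later version based on this article.

[6] Mustăţa, C. Selections with values Bernstein polynomials associated to the extension operator for Lipschitz functions. *Rev. Anal. Numér. Théor. Approx.* **22** 207-216 (1993).

[7] Neumaier, A. *Interval Methods for Systems of Equations.* Cambridge University Press, Cambridge (1990).

[8] Sinha, P. and Zoltners, A.A. The multiple-choice knapsack problem. *Oper. Res.* **27** 503-515 (1979).

[9] Shubert, B.O. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.* **9** 379-388 (1972).

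[10] Zemel, E. The linear multiple choice knapsack problem. *Oper. Res.* **28** 1412-1423 (1980).

[11] Vinkó, T., Lagouanelle, J.-L. and Csendes, T. A new inclusion function for optimization: Kite – the one dimensional case. *J. Global Optim.* **30** 435-456 (2004).
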